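# Forests of Pruned Ranking Trees Can Recover Their Training AUC at Rate 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies why bagging helps in bipartite ranking. A ranking tree fitted to $n$ observations in a class of complexity $D$ may have a true AUC that is lower than its training AUC by order $\sqrt{D/n}$. We show that a forest can recover this loss. The trees are grown on bootstrap samples by any algorithm, and pruned so that each boundary between adjacent levels has empirical value at least $\lambda$. They are aggregated by maximizing the empirical AUC, over a list of rules built from pairs of trees, with the Kendall median criterion as a penalty. For every distribution and any number $B\ge2$ of trees, the expected true AUC of the result is at least the expected training AUC of the trees, minus $O(D/(\lambda n))$. The constant depends only on the class proportions. When the trees exactly maximize the cost-complexity criterion, the forest matches the best population tree for the doubled penalty at the same rate, in expectation and, with enough trees, with high probability. This rate is minimax optimal for finite classes of two-level trees. Single trees and the ordinary Kendall median can lose order $n^{-1/2}$.

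**Keywords:** bipartite ranking, AUC criterion, bagging, ranking trees, ranking stability, Kendall median, oracle inequalities, fast rates

## 1. Introduction

Breiman (1996) explained the success of bagging by the instability of the base learner. Clémençon, Depecker and Vayatis (2013) carried this idea over to bipartite ranking. Their RANKING FOREST algorithm grows randomized ranking trees on bootstrap samples and returns a median of the trees for the Kendall distance. They proposed to measure instability by the Kendall distance between two trees, and observed large gains in AUC from bagging. Their theory shows, under a noise condition, that a median of consistent rules is consistent. They left open the question of why a forest should do better than its trees.

We give an answer that needs no assumption on the distribution. It rests on two effects of the same quantity, their bootstrap instability $I$.

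- A tree from a class of complexity $D$ overfits, in expectation, by at most a multiple of $\sqrt{DI/n}+D/n$.
- If the trees are pruned at level $\lambda$, a suitable aggregate improves on their average AUC by a multiple of $\lambda I$, up to an error $O(D/(\lambda n))$.

The loss grows like the square root of the instability and the gain grows linearly. The net loss is therefore $O(D/(\lambda n))$, whatever the value of $I$:
$$\mathbb E[\text{true AUC of the forest}]\ \ge\ \mathbb E[\text{training AUC of a tree}]-O\Big(\frac{D}{\lambda n}\Big).$$
This holds for greedy trees and for any feature randomization. It improves on the usual rate $\sqrt{D/n}$ when $n\gg D/\lambda^2$. For exactly optimized trees it yields an oracle inequality with leading constant one, even if every tree is far from the optimal ranking. Our aggregation step uses the labels as well as the Kendall criterion. Some change to the original step is necessary, since we show that the ordinary median fails to achieve this rate.

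Fast rates for ranking were obtained by Clémençon, Lugosi and Vayatis (2008). They require a variance condition and carry a factor larger than one in front of the approximation error. Robbiano (2013) aggregates regression estimates for ranking under margin and smoothness conditions. For the squared loss, combining $M$ predictors gives an excess risk of order $(\log M)/n$, whereas selecting one of them does not (Nemirovski, 2000; Tsybakov, 2003; Juditsky et al., 2008; Audibert, 2007). The source of this gain is the ambiguity decomposition of Krogh and Vedelsby (1995), which depends on the convexity of the loss. Other analyses of bagging concern its smoothing effect (Bühlmann and Yu, 2002), its leave-one-out stability (Soloff et al., 2024) and noiseless classification (Larsen, 2023).

Two earlier works are closest to ours. Bousquet and Zhivotovskiy (2021) obtain fast classification rates without a noise condition by abstaining, at a discounted cost, where two good classifiers disagree. We also profit from disagreement, but for the ordinary AUC and with rules supplied by the bootstrap. Mhammedi et al. (2019) bound generalization error through the disagreement with predictors trained on half samples. Theorem 3 is a bootstrap counterpart of their idea. Our use of a distance as a penalty is related to Q-aggregation (Lecué and Rigollet, 2014), and we use the offset symmetrization of Liang et al. (2015).

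Section 2 introduces the setup. Section 3 relates overfitting to instability, and Section 4 describes the aggregation step. Section 5 contains the main results and the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2. Probabilistic Setup for Bagging Ranking Trees

*Modeling the data.* The pair $(X,Y)$ has law $P$ on $\mathcal X\times\{-1,+1\}$, with $p=\mathbb P\{Y=1\}\in(0,1)$ and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. The sample $\mathcal D_n$ consists of $n\ge8$ independent copies, and $P_n$ is its empirical measure. The letters $c,C$ denote positive universal constants, and $C_p$ denotes a constant depending only on $p$. Their values may change from line to line. Suprema and maximizers are assumed measurable.

*Measuring performance and agreement.* A scoring rule is a measurable map $s:\mathcal X\to\mathbb R$. For $z=(x,y)$ and $z'=(x',y')$, put
$$o_s(x,x')=\operatorname{sgn}(s(x)-s(x')),\qquad h_s(z,z')=\tfrac12(y-y')\,o_s(x,x'),$$
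with $\operatorname{sgn}0=0$. For any law $R$ on $\mathcal X\times\{-1,+1\}$, define
$$G_R(s)=\iint h_s\,dR\,dR,\qquad d_R(s,s')=\frac12\iint|o_s-o_{s'}|\,dR\,dR .$$
The pseudo-metric $d_R$ is the probabilistic Kendall distance, in which a pair tied by only one rule counts one half. If $p_R$ is the proportion of positive labels under $R$, then
$$G_R(s)=4p_R(1-p_R)\big(\mathrm{AUC}_R(s)-\tfrac12\big).\tag{1}$$
We set $\mathrm{AUC}_R=1/2$ when a class is absent. We write $G$ and $\mathrm{AUC}$ for $R=P$, and $G_n$ and $d_n$ for $R=P_n$.

*Ranking trees.* Let $\mathcal T$ be a class of scoring rules with finitely many values, which we call trees. The sets on which $T$ takes a given value are its *levels*, and $K(T)$ is their number. We assume that $\mathcal T$ is closed under merging two adjacent levels.

**Definition 1** (PRUNED TREE) *Let $\lambda\in(0,1]$. A tree is $\lambda$-pruned for $R$ if merging any two adjacent levels decreases $G_R$ by at least $\lambda$.*

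Let the levels, in increasing order of score, have masses $\pi_a$ and proportions of positives $f_a$ under $R$. The condition then reads
$$2\pi_a\pi_{a+1}(f_{a+1}-f_a)\ge\lambda\quad\text{for all }a.\tag{2}$$
Any tree can be made $\lambda$-pruned for its training sample by merging levels until (2) holds. A maximizer of the cost-complexity criterion $G_R-\lambda K$ is automatically $\lambda$-pruned for $R$.

*Complexity.* Let $\mathcal S$ be the class of all rules $x\mapsto\phi(T(x),T'(x))$, with $T,T'\in\mathcal T$ and $\phi$ arbitrary. Let $D\ge1$ be such that $\mathcal S$ induces at most $e^D$ preorders on any $n$ points. If $\mathcal T$ induces at most $M$ preorders and its members have at most $K\ge2$ levels, one may take
$$D=2\log M+2K^2\log K .$$
For trees on $\mathbb R^q$ described by at most $\ell$ axis-parallel cuts, one has $\log M\le C\ell\log(qn)$.

*The bootstrap profile.* Draw $B\ge2$ bootstrap samples of size $n$ with replacement from $\mathcal D_n$, independently of one another. Denote their empirical measures by $Q_1,\dots,Q_B$. A fixed algorithm computes $T_b\in\mathcal T$ from the $b$-th bootstrap sample and an independent random seed. The *training* AUC of $T_b$ is $\mathrm{AUC}_{Q_b}(T_b)$.

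**Definition 2** (BOOTSTRAP INSTABILITY) *We set*
$$\widehat I=\frac1{B(B-1)}\sum_{b\ne b'}d_n(T_b,T_{b'}),\qquad I=\mathbb E\,\widehat I=\mathbb E\,d_n(T_1,T_2).$$

Up to a factor $1-1/n$, $\widehat I$ is the instability estimate of Clémençon et al. (2013, Section 5.3), evaluated on the training sample.

## 3. Instability and Overfitting

Two bootstrap samples overlap, so one might expect two trees to be able to agree and yet overfit together. The next result shows that, on average, they cannot.

**Theorem 3** (INSTABILITY CONTROLS OVERFITTING) *For every distribution and every algorithm with values in $\mathcal T$, with or without pruning,*
$$\big|\mathbb E\,\mathrm{AUC}_{Q_1}(T_1)-\mathbb E\,\mathrm{AUC}(T_1)\big|\le C_p\Big(\sqrt{\frac{DI}{n}}+\frac Dn\Big).$$

The proof compares the in-bag and out-of-bag samples of the first tree. Applied to $T_1$, this comparison measures overfitting. Applied to $T_2$, it has mean nearly zero. Only the difference between the two trees therefore matters.

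## 4. Aggregation of Pruned Trees

### 4.1 The Case of Two Trees

**Definition 4** (REFIT) *The refit of two trees $T,T'$ under $R$ is the scoring rule*
$$\varphi(x)=R\{Y=1\mid T(X)=T(x),\ T'(X)=T'(x)\},$$
*with $\varphi=0$ on cells of zero mass.*

The refit belongs to $\mathcal S$. It sorts the cells of the largest subpartition of the two trees by their proportions of positives.

**Proposition 5** (DISAGREEMENT AND AUC) *If $T$ and $T'$ are $\lambda$-pruned for $R$, their refit under $R$ satisfies*
$$G_R(\varphi)-\frac{G_R(T)+G_R(T')}2\ \ge\ \frac{\lambda}{68}\big(d_R(\varphi,T)+d_R(\varphi,T')\big)\ \ge\ \frac\lambda{68}\,d_R(T,T').$$

### 4.2 The Algorithm

Write $\Delta(s)=B^{-1}\sum_b d_n(s,T_b)$ for the criterion minimized by the empirical Kendall median. Throughout, $\kappa=\lambda/1000$. We have not tried to optimize numerical constants.

**Definition 6** (SUPERVISED CONSENSUS) *Let $\mathcal C\subset\mathcal S$ be a family, possibly data dependent, that contains $T_1,\dots,T_B$ and their pairwise refits under $P_n$. A supervised consensus is a maximizer $\widehat s$ over $\mathcal C$ of*
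$$\Psi(s)=G_n(s)-\kappa\,\Delta(s).$$

The smallest admissible family gives the following procedure.

> **RANKING FOREST WITH SUPERVISED CONSENSUS**
>
> 1. **Parameters.** A number of trees $B\ge2$, a level $\lambda$ fixed in advance, and a tree learner, such as TREERANK with feature randomization.
> 2. **Bootstrap profile.** Run the learner on each bootstrap sample. Merge adjacent levels of the $b$-th tree until it is $\lambda$-pruned for $Q_b$.
> 3. **Aggregation.** Compute the refit of every pair of trees on $\mathcal D_n$. Among the trees and these refits, return one that maximizes $\Psi$.

The aggregation step is deterministic and takes time polynomial in $n$ and $B$.

## 5. Performance of Ranking Forests

### 5.1 Upper Bounds

Our main result makes no assumption on how the splits are chosen.

**Theorem 7** (RECOVERY OF THE TRAINING AUC) *Let $B\ge2$, and assume that each $T_b$ is $\lambda$-pruned for $Q_b$. For every distribution, any supervised consensus satisfies*
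$$\mathbb E\,\mathrm{AUC}(\widehat s)\ \ge\ \mathbb E\,\mathrm{AUC}(T_1)+\frac{\lambda I}{1000}-\frac{C_pD}{\lambda n},\tag{3}$$
$$\mathbb E\,\mathrm{AUC}(\widehat s)\ \ge\ \mathbb E\,\mathrm{AUC}_{Q_1}(T_1)+\frac{\lambda I}{2000}-\frac{C_pD}{\lambda n}.\tag{4}$$

There are thus two regimes. If $I$ is at most of order $D/(\lambda^2n)$, the trees overfit by only $O(D/(\lambda n))$. If $I$ is much larger, the expected true AUC of the forest exceeds even the expected training AUC of its trees.

When the trees are exactly optimized, we can compare the forest with the best tree for the population.

**Theorem 8** (ORACLE INEQUALITY) *Assume that each $T_b$ maximizes $G_{Q_b}-\lambda K$ over $\mathcal T$. Let $T^*$ be a maximizer of $G-2\lambda K$ over $\mathcal T$. For every distribution, any supervised consensus has the following properties.*

*(i) For all $B\ge2$,*
$$\mathbb E\,\mathrm{AUC}(\widehat s)\ge\mathrm{AUC}(T^*)+\frac{\lambda I}{2000}-\frac{C_pD}{\lambda n}.$$

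*(ii) If $\delta\in(0,1/2)$ and $B\ge\delta^{-C}$, then with probability at least $1-\delta$,*
$$\mathrm{AUC}(\widehat s)\ge\mathrm{AUC}(T^*)-C_p\,\frac{D+\log(1/\delta)}{\lambda n}.$$

For example, suppose that $\mathcal T$ consists of binary classifiers and constant rules, and that the best classifier has $G>2\lambda$. Then $T^*$ is that classifier.

### 5.2 Lower Bounds

We call $\mathrm{AUC}(T^*)-\mathrm{AUC}(s)$ the *regret* of $s$. It may be negative.

**Theorem 9** (OPTIMALITY) *Let $M\ge2$ be even, $\lambda\le1/24$ and $n\ge(\log M)/\lambda^2$. There is a class $\mathcal T$, made of $M$ two-level rules and the constant rules, with the following properties. All the distributions below have $p=1/2$ and may depend on $n$.*

*(i) Every learning algorithm has expected regret at least $c(\log M)/(\lambda n)$ for some distribution.*

*(ii) Every algorithm with values in $\mathcal T$ has expected regret at least $c\sqrt{(\log M)/n}$ for some distribution.*

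*Now let $M=2$, let the trees be as in Theorem 8, and let $n$ be large enough in terms of $B$.*

*(iii) If $B$ is odd, the Kendall median over any class containing $\mathcal T$ has expected regret at least $c/\sqrt n$ for some distribution. So does the pointwise median of the ranks.*

*(iv) For some distribution, the algorithm of Section 4.2 has regret at least $c/(B\sqrt n)$ with probability at least $1/(2B+2)$.*

For this class one may take $D\le C\log M$, so (i) matches Theorem 8(i) in $M$, $\lambda$ and $n$. Part (iii) covers both the theoretical and the experimental aggregation rules of Clémençon et al. (2013). Part (iv) clarifies the role of the number of trees. Two are enough in expectation, but our algorithm needs a number polynomial in $1/\delta$ to reach confidence $1-\delta$.

**Remark 10** (SQUARED LOSS) *For regression, the same argument applies to unmodified bagging. Suppose that $Y\in[0,1]$, and that the predictors $T_b$ belong to a class of $[0,1]$-valued functions with at most $e^D$ restrictions to any $n$ points. For every $B\ge2$,*
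$$\mathbb E\Big(Y-\frac1B\sum_bT_b(X)\Big)^2\le\mathbb E\int(y-T_1(x))^2\,dQ_1+\frac{CD}n .$$
*In particular, bagged least squares over $M$ such functions attains the aggregation rate $(\log M)/n$ in expectation.*

## 6. Conclusion

The Kendall instability of a bootstrap profile bounds how much its trees overfit. For pruned trees it also guarantees a gain from aggregation, and the gain covers the loss up to $O(D/(\lambda n))$ for every distribution. This explanation applies to the supervised consensus. The corresponding statement for the ordinary median is false.

The results assume that $\lambda$ is fixed in advance. It would be useful to cover its selection by cross-validation, and to determine the best dependence on the number of levels when that number grows with $n$.

## Appendix A. Deviation Inequalities

If at least $n/4$ observations are absent from the $b$-th bootstrap sample, let $O_b$ be their empirical measure. Otherwise let $O_b=P_n$. The expected number of absent observations is at least $n/3$. By the bounded differences inequality, the second case has probability at most $e^{-n/72}$. The index set defining $O_b$ is independent of $\mathcal D_n$, and is uniformly distributed given its size.

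**Lemma 11** *Let $t\in(0,1]$. There are variables $Z_b\ge0$, with $\|Z_b\|_r\le C(D+r)/(tn)$ for all $r\ge1$, such that for all $R,R'\in\{P,P_n,Q_b,O_b\}$ and all $s,s'\in\mathcal S$,*
$$\big|(G_R-G_{R'})(s)-(G_R-G_{R'})(s')\big|\le t\,d_n(s,s')+Z_b,\tag{5}$$
$$d_R(s,s')\le8\,d_{R'}(s,s')+Z_b.\tag{6}$$

**Proof** Put $f=h_s-h_{s'}$ and $g=|o_s-o_{s'}|/2$, so that $f^2\le4g\le4$. Take $N\le n/2$ independent pairs from $R\otimes R$, for any law $R$. Let $f_i,g_i$ be the values on the $i$-th pair, and set
$$W=\sup_{s,s'}\frac1N\sum_i\big(f_i-\mathbb Ef_i-\tau(g_i+\mathbb Eg_i)\big)\ge0,\qquad\tau\in(0,1].$$
Introduce a ghost sample and independent random signs $\epsilon_i$. Jensen's inequality and the Cauchy–Schwarz inequality give
$$\mathbb Ee^{\tau NW/4}\le\mathbb E\sup_{s,s'}\exp\Big(\frac\tau2\sum_i(\epsilon_if_i-\tau g_i)\Big)\le e^{2D}.$$
For the last step, there are at most $e^{2D}$ patterns given the pairs, and each has conditional expectation at most $\exp\sum_i(\tau^2f_i^2/8-\tau^2g_i/2)\le1$. Hence $\|W\|_r\le C(D+r)/(\tau N)$.

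A $U$-statistic on $k$ points is an average of means over $\lfloor k/2\rfloor$ disjoint pairs (Hoeffding, 1963). By convexity, the bound extends to $U$-statistics. It then extends to double integrals against the empirical measure, which differ from them by $O(1/k)$.

The same argument with $f=\pm g$ and $\tau=1/3$ shows that each of the true and empirical distances is at most twice the other, up to a uniform error of $L^r$ norm at most $C(D+r)/k$.

Apply these facts to three links: $(P,P_n)$; $(P_n,Q_b)$, given $\mathcal D_n$; and $(P,O_b)$, given the index set. Any two of the four measures are joined by at most three links, which gives (6). Taking $\tau=t/48$ on each link and using (6) gives (5), after enlarging $Z_b$. ∎

The next lemma is used only for Theorem 8(ii). For a symmetric kernel $f$, write $R^2f=\iint f\,dR\,dR$ and $f_R=\int f(\cdot,z')\,dR(z')$. Let $\sigma_R(f)$ be the standard deviation of $f_R$ under $R$.

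**Lemma 12** *Let $f$ be a fixed symmetric kernel with $|f|\le2$. Let $R_k$ be the empirical measure of $k$ draws from $R$. The draws are independent or, if $R$ is uniform on a finite list, may be without replacement. Let $2\le L\le k$ and $\varepsilon=\sqrt{L/k}$. With probability at least $1-Ce^{-L}$,*
$$|R_k^2f-R^2f|\le C\varepsilon(\sigma_R(f)+\varepsilon),\qquad|\sigma_{R_k}(f)-\sigma_R(f)|\le C\varepsilon.\tag{7}$$
*For independent draws and every $A\ge1$, there is a constant $C_A$ depending only on $A$ such that*
$$\mathbb P\{R_k^2f-R^2f\ge A\varepsilon\sigma_R(f)-C_A\varepsilon^2\}\ge e^{-C_AL}.\tag{8}$$

**Proof** Put $g=f_R-R^2f$ and $\sigma=\sigma_R(f)$. Hoeffding's decomposition reads
$$R_k^2f-R^2f=2R_kg+U+O(1/k),$$
where $U$ is a $U$-statistic with a bounded, completely degenerate kernel. For independent draws, such a statistic satisfies $\mathbb P\{|U|>x/k\}\le Ce^{-cx}$ for all $x>0$ (Arcones and Giné, 1993, Proposition 2.3). Equivalently, $\|U\|_r\le Cr/k$ for all $r\ge1$.

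This moment bound also holds without replacement from a list of size $N$. Complete the indices of $k$ independent draws, uniformly at random, to a set $S$ of size $k$. By symmetry, $\mathbb E[U\mid S]=(1-1/N)U_S+O(1/N)$, where $U_S$ is the statistic computed on $S$. Jensen's inequality then applies.

The inequalities of Bernstein and Hoeffding hold for both sampling schemes (Hoeffding, 1963, Theorem 4). Applying Bernstein's inequality to $R_kg$ gives the first half of (7).

By Hoeffding's inequality, conditionally on one sample point, $(f_{R_k}-f_R)^2$ at that point has $L^r$ norm at most $Cr/k$. So does its average over the sample. Thus $\sigma_{R_k}(f)$ is within $C\varepsilon$ of the empirical standard deviation of $g$, with the stated probability. Bernstein's inequality for $g$ and $g^2$ puts the latter within $C\varepsilon$ of $\sigma$. This proves (7).

For (8), a sum of $m$ independent copies of $g$ is at least $\sigma\sqrt m-C$ with probability at least $1/10$. This follows from the Berry–Esseen theorem when $\sigma\sqrt m$ exceeds a large constant, and from Chebyshev's inequality otherwise.

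Let $j=\lceil A^2L\rceil$. If $j>k$, then (8) is trivial for large $C_A$. Otherwise split the draws into $j$ blocks of size at least $k/(2j)$. With probability at least $10^{-j}$, every block satisfies the preceding bound, and then
$$2R_kg\ge A\varepsilon\sigma-Cj/k.$$
Finally, $|U|\le Cj/k$ except with probability $10^{-j}/2$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3

Write $T=T_1$, $T'=T_2$, $Q=Q_1$ and $O=O_1$.

*Step 1: the criterion $G$.* Given the bootstrap indices, the in-bag observations and the seed of $T$, the out-of-bag observations are independent draws from $P$. Hence
$$\mathbb EG_O(T)=\mathbb EG(T)+O(1/n).$$
Now condition instead on $\mathcal D_n$ and $T'$. By symmetry of the indices, both $G_Q(T')$ and $G_O(T')$ have conditional mean $G_n(T')+O(1/n)$. Therefore
$$\mathbb E[G_Q(T)-G(T)]=\mathbb E\big[(G_Q-G_O)(T)-(G_Q-G_O)(T')\big]+O(1/n).$$
By (5), for every $t\in(0,1]$,
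$$\big|\mathbb E[G_Q(T)-G(T)]\big|\le tI+\frac{CD}{tn}.\tag{9}$$
Optimizing in $t$ gives the bound $C(\sqrt{DI/n}+D/n)$.

*Step 2: normalization.* Let $v=4p(1-p)$, $a=\mathrm{AUC}_Q(T)-1/2$ and
$$w=v-4p_Q(1-p_Q)=-4(1-2p)(p_Q-p)+4(p_Q-p)^2 .$$
By (1), $va=G_Q(T)+wa=G_Q(T)+wG_Q(T)/v+w^2a/v$. Since $|w|\le4|p_Q-p|$ and $\mathbb E(p_Q-p)^2\le C/n$,
$$|v\,\mathbb Ea-\mathbb EG_Q(T)|\le C_p\big|\mathbb E[(p_Q-p)G_Q(T)]\big|+C_p/n .$$
The two conditionings of Step 1 give
$$\mathbb E[(p_Q-p)G_Q(T)]=\mathbb E\big[(p_Q-p_O)(G_Q(T)-G_n(T'))\big]+O(1/n).$$
The first factor on the right has second moment at most $C/n$. The second is bounded in absolute value by $2d_Q(T,T')+|G_Q(T')-G_n(T')|$. By (6) with $t=1$, its second moment is at most $C(I+D/n)$. The Cauchy–Schwarz inequality and Step 1 complete the proof. ∎

### B.2 Proof of Proposition 5

All integrals are under $R$. For a rule $s$ that is constant on the cells defined by $(T,T')$,
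$$G_R(s)=\iint(\varphi(x)-\varphi(x'))\,o_s(x,x').$$
Let $r=G_R(\varphi)-G_R(T)$ and $r'=G_R(\varphi)-G_R(T')$. The integrand defining $r$ is nonnegative. Keeping only the pairs tied by $T$ and using Jensen's inequality, we get
$$r\ \ge\iint_{T(x)=T(x')}|\varphi(x)-\varphi(x')|\ \ge\ \sum_a\pi_a\int_{\text{level }a}|\varphi-f_a| .\tag{10}$$

Call a point $x$ of level $a$ *bad for $T$* if $\pi_a|\varphi(x)-f_a|\ge\lambda/8$. By (10), the bad points have mass at most $8r/\lambda$.

By (2), each gap between $f_a$ and an adjacent value is at least $\lambda/(2\pi_a)$, and also at least $2\lambda$. At a point that is not bad, $|\varphi-f_a|$ is thus less than a quarter of either adjacent gap. If $x,x'$ are not bad and lie in levels $a>a'$, it follows that
$$\varphi(x)-\varphi(x')\ge\tfrac12(f_a-f_{a'})\ge\lambda.\tag{11}$$
The same statements hold for $T'$.

Consider a pair with $o_\varphi\ne o_T$ in which neither point is bad for either tree. By (11), $T$ ties the pair. So $\varphi$ separates it, and therefore $T'$ does too. By (11) for $T'$, the two values of $\varphi$ differ by at least $\lambda$. By (10), such pairs have probability at most $r/\lambda$.

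Pairs containing a bad point have probability at most $16(r+r')/\lambda$. Hence $d_R(\varphi,T)\le17(r+r')/\lambda$. Adding the same bound for $T'$ proves the first inequality. The second is the triangle inequality. ∎

### B.3 Proof of Theorem 7

Apply Lemma 11 with $t=\kappa/34$. Write
$$d_{ij}=d_n(T_i,T_j),\qquad\Delta_i=\Delta(T_i),$$
and let $\bar G,\bar G_n,\bar\Delta,\bar Z$ be the averages over $i$ of $G(T_i),G_n(T_i),\Delta_i,Z_i$. Since $\bar\Delta=(1-1/B)\widehat I$, the triangle inequality gives
$$\widehat I/2\le\bar\Delta\le2\Delta_i\quad\text{for every }i.\tag{12}$$

We claim that for all $i,j$,
$$\Psi(\widehat s)\ge\frac{G_n(T_i)+G_n(T_j)}2+4\kappa d_{ij}-\frac\kappa2(\Delta_i+\Delta_j)-Z_i-Z_j.\tag{13}$$
For $i=j$, this follows from $\Psi(\widehat s)\ge\Psi(T_i)$.

Suppose next that $i\ne j$ and both trees are $(\lambda/2)$-pruned for $P_n$. Let $\varphi$ be their refit, and put $m=d_n(\varphi,T_i)+d_n(\varphi,T_j)\ge d_{ij}$. Proposition 5 gives a gain of at least $\lambda m/136\ge7\kappa m$ in $G_n$. Also $\Delta(\varphi)\le(m+\Delta_i+\Delta_j)/2$. So (13) follows from $\Psi(\widehat s)\ge\Psi(\varphi)$.

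Suppose finally that one tree, say $T_i$, is not $(\lambda/2)$-pruned for $P_n$. Some merge then costs at least $\lambda$ under $Q_i$ and less than $\lambda/2$ under $P_n$. By (5), $Z_i\ge\lambda/2-t\ge4\kappa$. Now (13) follows from $\Psi(\widehat s)\ge(\Psi(T_i)+\Psi(T_j))/2$.

Average (13) over $j$ and use (12):
$$\Psi(\widehat s)-\bar G_n\ge\tfrac12\big(G_n(T_i)-\bar G_n\big)+\tfrac52\kappa\Delta_i-Z_i-\bar Z .$$
Since $t\le\kappa$, inequality (5) gives both
$$G(\widehat s)-\bar G\ge\Psi(\widehat s)-\bar G_n-\bar Z,\qquad G_n(T_i)-\bar G_n\ge G(T_i)-\bar G-\kappa\Delta_i-Z_i .$$
We conclude that, for every $i$,
$$G(\widehat s)\ge\tfrac12\big(G(T_i)+\bar G\big)+2\kappa\Delta_i-2(Z_i+\bar Z).\tag{14}$$

Averaging over $i$, using (12) and taking expectations yields
$$\mathbb EG(\widehat s)\ge\mathbb EG(T_1)+\kappa I-\frac{CD}{\lambda n}.\tag{15}$$
Dividing by $4p(1-p)\le1$ proves (3). Inequality (4) follows from Theorem 3 and $\sqrt{DI/n}\le\theta I+D/(4\theta n)$, with $\theta$ a small enough multiple of $\lambda$ depending on $p$. ∎

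### B.4 Proof of Theorem 8

We keep the notation of B.3 and set $V=G-\lambda K$. We first show that
$$\lambda K(T_i)\ge\lambda K(T^*)-2Z_i.\tag{16}$$
Suppose that $k=K(T^*)-K(T_i)\ge1$. By optimality of the two trees,
$$G(T^*)-G(T_i)\ge2\lambda k,\qquad G_{Q_i}(T^*)-G_{Q_i}(T_i)\le\lambda k .$$
By (5), $\lambda k\le t+Z_i\le\lambda k/2+Z_i$, which gives (16).

*Part (i).* Optimality of $T_1$ and (16) give $G_{Q_1}(T_1)\ge G_{Q_1}(T^*)-2Z_1$. Moreover, $\mathbb EG_{Q_1}(T^*)=G(T^*)+O(1/n)$. Combine these facts with (9) and (15).

*Part (ii).* Let $L\ge2$, $\varepsilon=\sqrt{L/n}$ and $u=(D+L)/(\lambda n)$. We prove that $G(\widehat s)\ge G(T^*)-Cu$ with probability at least $1-Ce^{-L}$, provided $B\ge e^{CL}$. Taking $L=\log(C/\delta)$ then gives the statement. We may assume $L\le n/72$, since otherwise the bound is trivial.

*Step 1: one good tree is enough.* Optimality of $T_j$ and (5) give $V(T_j)\ge V(T_a)-td_{aj}-Z_j$. Together with (14) and (16), this shows that for every $a$,
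$$G(\widehat s)-G(T^*)\ge V(T_a)-V(T^*)+\kappa\Delta_a-4(Z_a+\bar Z).\tag{17}$$

*Step 2: the bootstrap supplies such a tree.* Call an ordered pair $i\ne j$ *successful* if there is an index $a$ with
$$Z_a\le Cu,\qquad V(T_a)-V(T^*)\ge-2t(d_{ij}+d_{aj})-Cu.\tag{18}$$
We show that each pair is successful with probability at least $1-Ce^{-L}$. By symmetry, take $(i,j)=(1,2)$. Put
$$f=h_{T^*}-h_{T_2},\qquad f'=h_{T^*}-h_{T_1},\qquad\sigma=\sigma_{P_n}(f),\qquad O=O_1 .$$
The bounds below hold outside events of total probability at most $Ce^{-L}$.

Condition on the indices, observations and seed used by $T_1$. Then $f'$ is fixed and, except with probability $e^{-n/72}$, the measure $O$ is built from fresh draws. By (7),
$$|P^2f'-O^2f'|\le C\varepsilon(\sigma_O(f')+\varepsilon).$$
Condition instead on $\mathcal D_n$, $T_2$ and the size of the index set of $O$. Then $f$ is fixed and $O$ is sampled from $P_n$ without replacement. By (7),
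$$|O^2f-P_n^2f|\le C\varepsilon(\sigma+\varepsilon),\qquad\sigma_O(f)\le\sigma+C\varepsilon .$$

Since $f-f'=h_{T_1}-h_{T_2}$, we have $\sigma_O(f')\le\sigma_O(f)+2\sqrt{d_O(T_1,T_2)}$. Lemma 11 gives
$$|(P^2-O^2)(f-f')|\le td_{12}+Z_1,\qquad d_O(T_1,T_2)\le8d_{12}+Z_1,\qquad Z_1\le Cu.$$
Combine these bounds, using $C\varepsilon\sqrt x\le tx/8+C'\varepsilon^2/t$. For a universal constant $C_1$, we obtain
$$P^2f-P_n^2f\le C_1\varepsilon\sigma+2td_{12}+Cu.\tag{19}$$

Given $\mathcal D_n$ and $T_2$, the measures $Q_3,Q_4,\dots$ are independent. By (8), each satisfies
$$Q_a^2f-P_n^2f\ge C_1\varepsilon\sigma-C\varepsilon^2\tag{20}$$
with probability at least $e^{-C_2L}$, for a universal $C_2$. Among the first $\lceil Le^{C_2L}\rceil$ of them, one satisfies (20), except with probability $e^{-L}$. By Lemma 11 and a union bound, $Z_a\le Cu$ for all these indices.

For such an index satisfying (20), optimality of $T_a$ and (5) give
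$$\begin{aligned}V(T_a)-V(T^*)&\ge(G_{Q_a}-G)(T^*)-(G_{Q_a}-G)(T_a)\\&\ge Q_a^2f-P^2f-td_{a2}-Z_a .\end{aligned}$$
Inserting (19) and (20) proves (18).

*Step 3: a typical pair.* By Markov's inequality, with probability at least $1-Ce^{-L}$, more than three quarters of the ordered pairs are successful. With the same probability bound, $\bar Z\le Cu$.

The average of $d_{ij}+\Delta_j$ over the pairs is at most $2\widehat I$. So at least half of them have $d_{ij}+\Delta_j\le4\widehat I$. Choose a successful pair of this kind, and let $a$ be as in (18). By the triangle inequality and (12),
$$d_{ij}+d_{aj}\le d_{ij}+\Delta_j+\Delta_a\le17\Delta_a .$$
Since $34t=\kappa$, inequalities (17) and (18) give $G(\widehat s)\ge G(T^*)-Cu$. ∎

### B.5 Proof of Theorem 9

*The model.* Let $N=M/2$ and $X=(H,W_0,\dots,W_N)$, with independent coordinates. The variable $H$ is Bernoulli with mean $m$, and the $W_j$ are uniform signs. For $1\le j\le N$ and $\epsilon=\pm1$, set
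$$s_{j,\epsilon}=(1-H)W_0+\epsilon HW_j,\qquad\eta_{j,\epsilon}=\tfrac12+\gamma(1-H)W_0+\epsilon\beta HW_j .$$
The class $\mathcal T$ consists of the $s_{j,\epsilon}$ and the constants. Let $P_{j,\epsilon}$ have regression function $\eta_{j,\epsilon}$, and let $P_0$ be the law with $\beta=0$. Then $p=1/2$, $G=\mathrm{AUC}-1/2$ and
$$\mathrm{KL}(P_{j,\epsilon}^{\otimes n},P_0^{\otimes n})\le4nm\beta^2.$$

For a rule $s$, put $r_s(x)=\mathbb E\,o_s(x,X)$ and $\rho_j(s)=\mathbb E[W_jr_s(X)\mid H=1]$. Bessel's inequality gives $\sum_j\rho_j(s)^2\le1$. Under $P_{j,\epsilon}$,
$$G(s)=2\gamma\,\mathbb E[(1-H)W_0r_s(X)]+2\beta m\,\epsilon\rho_j(s).\tag{21}$$
The first term is at most $\gamma$, because two independent copies of a variable in $[-1,1]$ are at mean distance at most one. It is at most $\gamma(1-m)$ when $s\in\mathcal T$. The best rule in $\mathcal T$ is $s_{j,\epsilon}$, with value $\gamma(1-m)+\beta m$. This value exceeds $2\lambda$ in all the cases below, so $T^*=s_{j,\epsilon}$.

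*An information bound.* Suppose that $nm\beta^2=(\log M)/128$. For an algorithm with output $\tilde s$, let $A$ be the average over $(j,\epsilon)$ of $\mathbb E_{j,\epsilon}[\epsilon\rho_j(\tilde s)]$. Put $\theta=(\log M)/4$. The variational formula for relative entropy gives
$$\theta A\le\frac\theta8+\log\mathbb E_0\frac1N\sum_j\cosh(\theta\rho_j(\tilde s))\le\frac\theta8+\frac{\cosh\theta-1}N .$$
Here we used $\cosh(\theta\rho)-1\le\rho^2(\cosh\theta-1)$ for $|\rho|\le1$. The last term is at most $\theta^2e^\theta/M$, and $\theta e^\theta/M=\frac14M^{-3/4}\log M\le1/8$. Hence $A\le1/4$.

*Part (i).* Take $\gamma=3\lambda$, $\beta=12\lambda$ and $m=(\log M)/(128n\beta^2)\le1$. By (21), the expected regret averaged over $(j,\epsilon)$ is at least
$$m(\beta-\gamma-2\beta A)\ge3\lambda m\ge\frac{c\log M}{\lambda n}.$$

*Part (ii).* Take $\gamma=1/4$, $m=1/2$ and $\beta=\frac18\sqrt{(\log M)/n}$. For an algorithm with values in $\mathcal T$, the average regret is at least $\beta m(1-2A)\ge\beta/4$.

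*Part (iii).* Use the model of (ii) with $M=2$, and call the two rules $s_+$ and $s_-$. Except with probability $CBe^{-cn}$, all eight feature values occur in $\mathcal D_n$ and no tree is constant. Since $B$ is odd, one of the two rules then has a strict majority.

By the triangle inequality, every Kendall median induces the same preorder as that rule. So does the pointwise median of the ranks. Both procedures therefore agree with a $\mathcal T$-valued algorithm outside an exponentially unlikely event, and (ii) applies.

*Part (iv).* Keep $M=2$, $\gamma=1/4$ and $m=1/2$. The difference $G_{Q_b}(s_+)-G_{Q_b}(s_-)$ is the covariance of $Y$ and $HW_1$ under $Q_b$. Under $P_0$, the central limit theorem and its bootstrap version show that these $B$ differences, multiplied by $\sqrt{2n}$, converge jointly to $(\xi_0+\xi_b)_{b\le B}$. The $\xi_b$ are independent standard normal variables. By symmetry, all $B$ limits are negative with probability $1/(B+1)$.

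Take $\beta=1/(4(B+1)\sqrt n)$. By Pinsker's inequality, passing from $P_0$ to $P_{1,+}$ changes probabilities by at most $1/(4(B+1))$. For large $n$, with probability at least $1/(2B+2)$, every tree and every refit therefore induces the preorder of $s_-$. On this event the regret is $\beta$. ∎

### B.6 Proof of Remark 10

Replace $h_s(z,z')$ by $-(y-s(x))^2$ and $d_R(s,s')$ by $\int(s-s')^2\,dR$. With $g=(s(x)-s'(x))^2$, we still have $(h_s-h_{s'})^2\le4g\le4$. The proofs of Lemma 11 and of (9) thus apply unchanged.

By (9) and (6) with $t=1/32$, the expected risk of $T_1$ exceeds its expected training risk by at most $\frac14\mathbb E\,d_P(T_1,T_2)+CD/n$. Expanding the square shows that averaging the $B$ predictors lowers the expected risk by
$$\tfrac12(1-1/B)\,\mathbb E\,d_P(T_1,T_2)\ge\tfrac14\,\mathbb E\,d_P(T_1,T_2).$$
This proves the inequality. For least squares, the expected training risk is at most the risk of any fixed member of the class. ∎
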